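# Time-Varying LoRA at Depth: Exact Two-Domain Error at Even Rank, and Rank Bounds for Many Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying low-rank adapter (Terra) serves several domains with one pair of projections per layer and a small middle matrix that is affine in time. However, its known guarantee for deep networks covers only two domains and charges for each separately. In this paper, we sharpen and extend that guarantee for linear networks with $L$ nonsingular frozen layers of width $D$, measuring error as an infimum over adapters. For two domains and even rank $k$, we determine the error exactly: it equals the error of approximating both corrections within a common row space and a common column space of dimension $kL$. Odd ranks $k\ge3$ lose at most one dimension. For $T\le L$ domains of joint rank $\rho$ and even $k$, the same affine adapter has zero error whenever $k(L-\lfloor T/2\rfloor)\ge\lceil T/2\rceil\rho$, while almost all such targets require $kL\ge\lfloor T/2\rfloor\rho$. For fixed even $T$, generic targets and $1\ll L\ll D$, no other time dependence reduces the required rank to leading order.

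## 1 Introduction

Low-rank adaptation (LoRA) [9] adjusts a frozen model by adding a low-rank matrix to each layer. To serve several domains with one adapter, Zhuang et al. [15] proposed Terra, which places a time-dependent square matrix between two shared projections. Each domain corresponds to one value of the time variable.

Their main result [15, Theorem 2] concerns an $L$-layer linear network and two targets, which differ from the frozen model by matrices of ranks $R_1$ and $R_2$. Under nonsingularity assumptions on the frozen layers and on truncations of the targets, a rank-$k$ Terra achieves error at most $2\sigma^*_{kL+1}$. Here $\sigma^*$ is the merged list of singular values of the two differences. The error is therefore zero once $kL\ge R_1+R_2$.

However, this bound gives no credit for sharing. It is the same whether the two differences have identical or orthogonal singular spaces. Sharing is hard to exploit at depth because the layers multiply: after the first adapted layer, the two domains present different features to the same projections. The bound also leaves open whether an affine middle matrix can serve more than two domains efficiently.

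We address both questions by viewing the adapted network as a cascade of linear systems. We first interpolate the targets by a matrix function of small degree, and then factor that function into layers. Working with nonsingular frozen linear layers, we make three contributions:

- For two arbitrary targets, we find the exact optimal error at every even rank, and bracket it within one dimension at odd ranks $k\ge3$. When the differences have the same row and column spaces, the sufficient rank of [15] is halved, up to rounding.
- For even rank and $2\le T\le L$, we bound the error of the unchanged affine adapter on $T$ targets at arbitrary distinct times.
- We prove lower bounds. For even rank, they locate the required depth within one layer when the differences have independent row and column spaces. For even $T$ and generic targets of joint rank at least $k$, they locate it within $T/2$ layers.

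## 2 Related Work

**Expressive Power of Low-Rank Adapters.** Zeng and Lee [14] showed that, for one target and under nonsingularity assumptions, $L$ adapters of rank $k$ achieve the best rank-$kL$ correction. Zhuang et al. [15] extended this construction by distributing the singular directions of two targets among the layers. For a single layer, the joint rank is known to govern lossless sharing; see [15, Theorem 1] and [4, Proposition 1]. Shared projections also appear in CoLoRA [10], which has recovery guarantees for matrix regression, and in temporal domain generalization [5]. To our knowledge, the bound of [15] is the best previous one for shared projections in a deep linear network.

**Factorization and Interpolation of Matrix Functions.** Our basic tool is the cascade principle of Bart, Gohberg, Kaashoek and Van Dooren [2]. The monograph [1] develops it, including real factorizations and factorizations with additional elementary factors. We also use standard companion realizations and polynomial Bézout identities [8], and the relation between degree and the rank of a Loewner matrix [11]. The example in Lemma 7 is inspired by the zigzag matrices of De Terán et al. [7]. The role of parity resembles its role in the typical rank of real two-slice tensors [13]. The additional difficulty here is that each factor must be real, affine in time and of prescribed rank, while the number of factors stays near the minimum.

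## 3 Methodology

### 3.1 Preliminary

Matrices are real, and $\prod_{l=1}^L A_l=A_L\cdots A_1$. Throughout, the frozen layers $W_1,\dots,W_L\in\mathbb R^{D\times D}$ are nonsingular, $W=\prod_lW_l$, and $1\le k\le D$. A rank-$k$ Terra produces the map

$$F(t)=\prod_{l=1}^L\big(W_l+U_lK_l(t)V_l\big),\qquad K_l(t)=tM_l+\tilde I_l. \tag{1}$$

Here $U_l\in\mathbb R^{D\times k}$, $V_l\in\mathbb R^{k\times D}$ and $M_l\in\mathbb R^{k\times k}$. As in [15], $\tilde I_l$ is diagonal, with ones followed by zeros.

Fix distinct real times $t_1,\dots,t_T$, where $T\ge2$, and targets $\overline W_1,\dots,\overline W_T$. Write $E_j=\overline W_j-W$ and $R_j=\operatorname{rank}E_j$. Let $\sigma^*_i$ be the $i$-th largest of all the singular values of $E_1,\dots,E_T$. Singular values beyond the end of a list are zero. The quantity of interest is

$$\operatorname{err}_k=\inf_F\ \sum_{j=1}^T\|F(t_j)-\overline W_j\|_2 .$$

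The targets are *fitted exactly* if some adapter has $F(t_j)=\overline W_j$ for every $j$.

The *joint rank* of the tuple $(E_j)$ is

$$\rho=\max\{\operatorname{rank}[E_1\ \cdots\ E_T],\ \operatorname{rank}[E_1^\top\ \cdots\ E_T^\top]\}.$$

It lies between $\max_jR_j$ and $\min\{D,\sum_jR_j\}$. "Almost all targets of joint rank $\rho$" means $E_j=UX_jV$ with $X_j\in\mathbb R^{\rho\times\rho}$ and $(U,V,X_1,\dots,X_T)$ outside a Lebesgue null set. Finally, define

$$e_r=\min_{P,Q}\ \sum_{j=1}^T\max\{\|(I-P)E_j\|_2,\ \|E_j(I-Q)\|_2\}, \tag{2}$$

where $P,Q$ range over orthogonal projections of rank $\min(r,D)$. By Lemma 1, $e_r$ is the distance from $(E_j)$ to the tuples of joint rank at most $r$. It satisfies $e_r\le T\sigma^*_{r+1}$ and vanishes exactly when $\rho\le r$. All proofs are in Appendix A.

### 3.2 Terra on Two Domains

The first theorem shows that, at even rank, $L$ adapted layers approximate two targets exactly as well as a single shared correction of rank $kL$.

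**Theorem 1. (The Two-Domain Expressive Power of Terra)** *Let $T=2$, and let the targets be arbitrary. Then $\operatorname{err}_k\ge e_{kL}$ for every $k$, and:*

1. *If $k$ is even, then $\operatorname{err}_k=e_{kL}$.*
2. *If $k\ge3$ is odd, then $\operatorname{err}_k\le e_{kL-1}$.*
3. *If $k=1$, then $\operatorname{err}_1\le e_r$ for every $r\ge1$ with $r+\lceil\log_2r\rceil+1\le L$.*

*Moreover, if $\rho$ is at most $kL$, $kL-1$ or $r$, respectively, then almost all targets of joint rank $\rho$ are fitted exactly.*

We compare this with [15]. For even $k$, the value $e_{kL}$ never exceeds $2\sigma^*_{kL+1}$, and no assumption on the targets is needed. If $E_1,E_2$ are orthogonal matrices and $kL=D$, the earlier bound is $2$, which is the error of not adapting at all. The true value is $0$.

For $\rho\ge1$, the least rank with zero error is $\lceil\rho/L\rceil$, except that it may be one larger when $\rho/L$ is an odd integer or $\rho<L$. Thus the joint rank replaces $R_1+R_2$. Appendix B shows that both the infimum and the loss of one dimension at odd rank are unavoidable.

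### 3.3 Terra on Many Domains

A single affine layer is determined by its values at two times. The product (1) has higher degree, and the next theorem uses that degree efficiently.

**Theorem 2. (The Multi-Domain Expressive Power of Terra)** *Let $k$ be even and $2\le T\le L$. Put*

$$r=\left\lfloor\frac{k(L-\lfloor T/2\rfloor)}{\lceil T/2\rceil}\right\rfloor .$$

*For arbitrary targets at arbitrary distinct times,*

$$\operatorname{err}_k\le\min\big\{T\sigma^*_{k(L-T+1)+1},\ e_r\big\}. \tag{3}$$

*Moreover, almost all targets of joint rank $\rho\le r$ are fitted exactly.*

The first term suits unrelated domains, and the second suits domains with common subspaces. The following theorem shows how close the resulting zero-error thresholds are to optimal.

**Theorem 3. (Lower Bounds on Rank and Depth)** *Let $k$, $L$ and $T\ge2$ be arbitrary.*

1. *Put $c_j=\prod_{i\ne j}(t_j-t_i)^{-1}$ and $m=k\max\{0,L-T+2\}$. Then*
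$$\operatorname{err}_k\ge\frac{\sigma_{m+1}\big(\sum_jc_jE_j\big)}{\max_j|c_j|}.$$
*If the column spaces of the $E_j$ are linearly independent, and so are their row spaces, then zero error requires $m\ge\sum_jR_j$.*
2. *For almost all targets of joint rank $\rho$, zero error requires $kL\ge\lfloor T/2\rfloor\rho$.*
3. *Allow the $K_l(t)$ to be arbitrary functions of $t$. If $L(2kD+(T-2)k^2)<TD^2$, the error is still positive for almost all tuples of targets.*

For even $k$ and corrections that are not all zero, the two theorems give the following conditions for zero error.

| Targets | Necessary depth | Sufficient depth |
|---|---|---|
| Independent row and column spaces | $\lceil\sum_jR_j/k\rceil+T-2$ | $\lceil\sum_jR_j/k\rceil+T-1$ |
| Almost all of joint rank $\rho\ge k$, with $T$ even | $\lceil T\rho/(2k)\rceil$ | $\lceil T\rho/(2k)\rceil+T/2$ |

Now fix an even $T$, and let $L\to\infty$ and $D/L\to\infty$. The affine adapter has zero error on all targets at the least even $k\ge TD/(2L-T)$. On almost all targets, every choice of time dependence needs

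$$k\ge\frac{TD}{L+\sqrt{L^2+LT(T-2)}}.$$

Both quantities are $(1+o(1))TD/(2L)$. In this regime, the cosine and exponential forms of [15] therefore cannot improve the leading term. Terra stores $(1+o(1))TD^2$ parameters, which is the number of entries in the targets. By comparison, $T$ separate LoRAs each need rank at least $D/L$ and together store at least $2TD^2$.

## 4 Conclusion and Future Works

For deep linear networks with nonsingular frozen layers, we determined the two-domain error of Terra at even rank. We also showed that its affine form serves many domains, with asymptotically optimal rank for generic targets when $T$ is fixed and even and $1\ll L\ll D$. Natural next steps are to close the remaining gaps in depth, to find the leading constant for odd $T$, and to treat nonlinear networks.

## A Proofs

A property is *generic* if it holds outside a proper algebraic subset. We use three facts from [3, Chapter 2]:

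- The image of a polynomial map is semialgebraic, with dimension at most the number of variables.
- Taking the closure of a semialgebraic set preserves its dimension.
- A semialgebraic set with empty interior is null.

**Theorem 4. (Parrott's Theorem [12, 6])** *For matrices of compatible sizes,*

$$\min_X\left\|\begin{bmatrix}X&B\\C&A\end{bmatrix}\right\|_2=\max\left\{\|[C\ \ A]\|_2,\ \left\|\begin{bmatrix}B\\A\end{bmatrix}\right\|_2\right\}.$$

**Lemma 1.** *In the norm $\sum_j\|\cdot\|_2$, the distance from $(E_j)$ to the tuples of joint rank at most $r$ is attained and equals $e_r$. Moreover, $e_r\le T\sigma^*_{r+1}$.*

*Proof.* A tuple $(Y_j)$ has joint rank at most $r$ exactly when $Y_j=PY_jQ$ for all $j$, for some $P,Q$ as in (2). For fixed $P,Q$, apply Theorem 4 to each $E_j-Y_j$ in orthonormal bases adapted to $P$ and $Q$. Minimizing over the compact set of pairs $(P,Q)$ gives (2). For the last claim, keep the $r$ largest singular components among all the $E_j$. □

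A *layer* of rank $k$ and width $d$ is a function $I_d+UK(t)V$, where $U\in\mathbb R^{d\times k}$, $V\in\mathbb R^{k\times d}$ and $K$ is affine. This includes the identity and all layers of smaller rank. Expanding a product of layers gives

$$\prod_{l=1}^m\big(I+U_lK_l(t)V_l\big)=I+[U_1\ \cdots\ U_m]\,X(t)\,[V_1^\top\ \cdots\ V_m^\top]^\top \tag{4}$$

for some matrix $X(t)$. Call a list $(k_1,\dots,k_m)$ *universal in width $d$* if the products of layers with these ranks, evaluated at $t_1,\dots,t_T$, are dense in $(\mathbb R^{d\times d})^T$.

**Lemma 2.** *(i) The functions (1) are exactly $W$ times the products of $L$ layers of rank $k$ and width $D$.*

*(ii) If a list is universal in width $d$, then in any width at least $d$, its products approximate every tuple $(I+Y_j)$ such that $(Y_j)$ has joint rank at most $d$.*

*(iii) If the list of $L$ copies of $k$ is universal in width $d\le D$, then $\operatorname{err}_k\le e_d$, and almost all targets of joint rank $d$ are fitted exactly.*

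*Proof.* (i) For an affine $K$, write $K(0)=S\tilde IS'$ with $S,S'$ invertible. Absorbing $S,S'$ into the projections puts $K$ in the form (1). Next, let $P_l=W_l\cdots W_1$ and $P_0=I$. Then

$$W_l+U_lK_lV_l=P_l\big(I+P_l^{-1}U_lK_lV_lP_{l-1}\big)P_{l-1}^{-1},$$

and the product telescopes.

(ii) Write $Y_j=UX_jV$ with $X_j\in\mathbb R^{d\times d}$. After a small perturbation, $VU$ is invertible. The map $\iota(X)=UX(VU)^{-1}V$ is linear and multiplicative. Hence $I+X\mapsto I+\iota(X)$ sends products of layers to products of layers with the same ranks. Since $Y_j=\iota(X_jVU)$, the claim follows.

(iii) Multiplication by $W^{-1}$ preserves joint rank, so (i), (ii) and Lemma 1 give the bound. The attainable tuples in width $d$ form a dense semialgebraic set, whose complement is therefore null. For $E_j=UX_jV$, the matrix $VW^{-1}U$ is generically invertible. The map in (ii), with $W^{-1}U$ in place of $U$, then fits almost every $(X_j)$ exactly. Fubini's theorem finishes the proof. □

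The next lemma is the cascade principle of [2]. We include its short proof to fix the order of the factors.

**Lemma 3.** *Let $\Lambda\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times d}$, $C\in\mathbb R^{d\times n}$ and $\Lambda^\times=\Lambda-BC$. Suppose that*

$$\mathbb R^n=\mathcal M_0\supset\dots\supset\mathcal M_m=0,\qquad 0=\mathcal N_0\subset\dots\subset\mathcal N_m=\mathbb R^n$$

*are chains of invariant subspaces of $\Lambda$ and $\Lambda^\times$, respectively. Suppose also that $\mathcal M_l\oplus\mathcal N_l=\mathbb R^n$ and $\dim\mathcal N_l=k_1+\dots+k_l$. Then*

$$I+C(zI-\Lambda)^{-1}B=\prod_{l=1}^m\big(I+C_l(zI-\Lambda_l)^{-1}B_l\big)$$

*for some $B_l,C_l$, where $\Lambda_l\in\mathbb R^{k_l\times k_l}$ represents $\Lambda$ on $\mathcal M_{l-1}/\mathcal M_l$.*

*Proof.* Put $\mathcal H_l=\mathcal M_{l-1}\cap\mathcal N_l$. Then $\mathcal N_l=\mathcal N_{l-1}\oplus\mathcal H_l$ and $\mathcal M_{l-1}=\mathcal H_l\oplus\mathcal M_l$. In a basis adapted to $\bigoplus_l\mathcal H_l$, the matrix $\Lambda$ is block lower triangular and $\Lambda^\times$ is block upper triangular. Writing $B_l,C_l$ for the blocks of $B,C$, we get $\Lambda_{li}=B_lC_i$ for $i<l$.

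Given $x$, let $h=(zI-\Lambda)^{-1}Bx$ and $y_l=x+\sum_{i\le l}C_ih_i$. Block row $l$ of the equation for $h$ reads $(zI-\Lambda_l)h_l=B_ly_{l-1}$. Thus the $l$-th factor maps $y_{l-1}$ to $y_l$. □

We obtain real invariant chains from the following observation.

> $(\ast)$ Let $n=k_1+\dots+k_m$ have exactly $q$ odd parts. If a real $n\times n$ matrix has simple spectrum and at least $q$ real eigenvalues, its spectrum splits into conjugation-closed groups of sizes $k_1,\dots,k_m$.

Indeed, give one real eigenvalue to each odd part. Then fill the groups with conjugate pairs and pairs of the remaining real eigenvalues. Every union of groups determines a real invariant subspace.

### A.1 Two Domains

In this subsection $T=2$, so the two values of each affine $K$ can be chosen freely. By (4), adjacent layers of ranks $a$ and $b$ can therefore be merged into one layer of rank $a+b$.

**Lemma 4.** *Let $d=k_1+\dots+k_m$ have exactly $q$ odd parts. If $q\le1$, then $(k_1,\dots,k_m)$ is universal in width $d$. If $2q\le d$, then $(1,k_1,\dots,k_m)$ is universal in width $d$.*

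*Proof.* It suffices to approximate $(I+X_1,I+X_2)$ for generic $X_1,X_2$. Call the pair $(X_1,X_2)$ *regular* if $X_1$, $X_2$, $I+X_2$ and $X_2^{-1}-X_1^{-1}$ are invertible. For a regular pair, set

$$B=(X_2^{-1}-X_1^{-1})^{-1},\qquad\Lambda=-BX_1^{-1},\qquad\Lambda^\times=\Lambda-B,$$

and let $\Pi(z)=(1-z)X_1^{-1}+zX_2^{-1}$. Then

$$\Pi(z)=B^{-1}(zI-\Lambda),\qquad\Pi(z)+I=B^{-1}(zI-\Lambda^\times).$$

In particular, $X_1$ and $X_2$ are the values of $(zI-\Lambda)^{-1}(\Lambda-\Lambda^\times)$ at $z=0$ and $z=1$. Small independent perturbations of $\Lambda$ and $\Lambda^\times$ therefore change the pair only slightly.

*Step 1: factorization.* Suppose that $q\le1$, or that each of $\det\Pi(z)$ and $\det(\Pi(z)+I)$ strictly alternates in sign at $z=2,\dots,q+1$. Perturb $\Lambda$ and $\Lambda^\times$ to have simple spectra. Each has at least $q-1$ real eigenvalues. The number of real eigenvalues is congruent to $d$, hence to $q$, modulo $2$. So each has at least $q$.

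By $(\ast)$, there are invariant chains $(\mathcal M_l)$ and $(\mathcal N_l)$ with the dimensions required in Lemma 3. For generic $g$, we have $\mathcal M_l\oplus g\mathcal N_l=\mathbb R^d$ for every $l$. Take such a $g$ close to $I$ and replace $\Lambda^\times$ by $g\Lambda^\times g^{-1}$. Apply Lemma 3 with $C=I$ and $B=\Lambda-\Lambda^\times$, and evaluate at $z=0,1$. This approximates $(I+X_1,I+X_2)$ with ranks $(k_1,\dots,k_m)$ and proves the first assertion.

*Step 2: creating real eigenvalues.* Suppose that $2q\le d$, and let $u=(1,\dots,1)^\top$. For a generic pair, the $2q$ vectors

$$\Pi(i)^{-1}u,\qquad(\Pi(i)+I)^{-1}u\qquad(i=2,\dots,q+1)$$

are defined and linearly independent. One example suffices to show this. For $X_1^{-1}=\operatorname{diag}(1,\dots,d)$ and $X_2^{-1}=X_1^{-1}+2I$, their $a$-th entries are $1/(a+2i)$ and $1/(a+2i+1)$, so they form a Cauchy matrix.

Replace $X_2$ by $X_2'=(X_2^{-1}+uv^\top)^{-1}$. This adds $zuv^\top$ to $\Pi(z)$. At $z=i$, the two determinants are multiplied by

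$$1+i\,v^\top\Pi(i)^{-1}u\qquad\text{and}\qquad1+i\,v^\top(\Pi(i)+I)^{-1}u.$$

By independence, the sign conditions of Step 1 hold for a nonempty open set of $v$. The new pair is regular for generic $v$, since it is regular at $v=0$. Choose $v$ with both properties. Step 1 then approximates $(I+X_1,I+X_2')$.

Finally, $X_2-X_2'$ has rank at most one and $I+X_2'$ is invertible. Hence $I+X_2=(I+X_2')(I+xy^\top)$ for some vectors $x,y$. A first layer of rank one with values $(I,\ I+xy^\top)$ completes the construction. □

**Proof of Theorem 1. (The Two-Domain Expressive Power of Terra)** By Lemma 2(i) and (4), the tuple $(F(t_j)-W)$ has joint rank at most $kL$. Lemma 1 gives $\operatorname{err}_k\ge e_{kL}$. For the remaining claims, Lemma 2(iii) reduces the problem to universality in every width $d$ up to the stated index.

*Even $k$, with $d\le kL$.* Split $d$ into at most $L$ parts, all equal to $k$ except possibly a smaller last part. At most one part is odd, so Lemma 4 applies.

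*Odd $k\ge3$, with $d\le kL-1$.* If $d\le k$, one layer suffices. Otherwise write $d=(k-1)+ak+b$ with $0\le b<k$. Use a first part $k-1$, then $a$ parts $k$, and a part $b$ if $b>0$. There are at most $L$ parts, and $2q\le2a+2\le d$. Apply the second assertion of Lemma 4, and merge its rank-one layer with the layer of rank $k-1$.

*Rank $k=1$.* We show by induction that $\ell(d)=d+\lceil\log_2d\rceil+1$ layers are universal in width $d$. The case $d=1$ is clear. For $d=2$, split a generic $X$ as $X'+X''$, with both terms of rank one and $I+X'$ invertible. Then

$$I+X=\big(I+X''(I+X')^{-1}\big)(I+X').$$

Two layers per domain, each equal to $I$ on the other domain, suffice, and $\ell(2)=4$.

For $d\ge3$, let $m=2^{\lceil\log_2d\rceil-1}$. This number is even and satisfies $d/2\le m<d$. Apply Lemma 4 with $d-m$ parts equal to $1$ and one part equal to $m$. By induction and Lemma 2(ii), the rank-$m$ layer is approximated by $\ell(m)$ layers of rank one. The total is $1+(d-m)+\ell(m)=\ell(d)$. □

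### A.2 Many Domains

Translating time preserves affine functions, so we assume that every $t_j$ is nonzero. Values at more than two times cannot be chosen freely in an affine layer. We therefore first identify a class of polynomials that are limits of products of affine layers.

**Lemma 5.** *Let $k\le d$ be even, and let $\Phi_a\in\mathbb R^{d\times k}$ and $\Psi_b\in\mathbb R^{k\times d}$ for $a,b\ge0$. Then*

$$I+\sum_{a+b<L}t^{L-a-b}\Phi_a\Psi_b \tag{5}$$

*is a coefficientwise limit of products $\prod_{l=1}^L(I+tU_lV_l)$ with $U_l\in\mathbb R^{d\times k}$ and $V_l\in\mathbb R^{k\times d}$.*

*Proof.* Let $n=kL$, and let $N$ shift the coordinates of $\mathbb R^n$ down by $k$ places. Put $C=[\Phi_{L-1}\ \cdots\ \Phi_0]$, and let $B$ have block rows $\Psi_0,\dots,\Psi_{L-1}$. Then (5) equals $I+C(t^{-1}I-N)^{-1}B$. Let $\mathcal M_l$ consist of the vectors whose first $kl$ coordinates vanish, so that $N\mathcal M_{l-1}=\mathcal M_l$.

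Call $Z\in\mathbb C^{n\times n}$ *good* if it has simple spectrum and, for each $l$, every $Z$-invariant subspace of dimension $kl$ is complementary to $\mathcal M_l\otimes\mathbb C$. The matrices that are not good form an algebraic set. Indeed, repeated eigenvalues are detected by the discriminant. The conditions $Z\mathcal N\subseteq\mathcal N$ and $\mathcal N\cap(\mathcal M_l\otimes\mathbb C)\ne0$ are Zariski closed in $(Z,\mathcal N)$, and projection along a complex Grassmannian preserves Zariski closedness.

We exhibit a good matrix of the form $N-BC$. For $a=1,\dots,n$, let $w_a=(1,a,\dots,a^{n-1})^\top$, and define $Z$ by $Zw_a=a^{-k}w_a$. Each $(Z-N)w_a$ vanishes outside its first $k$ coordinates. Hence $\operatorname{rank}(Z-N)\le k\le d$, and $Z=N-BC$ for some real $B,C$ of the required sizes. Every invariant subspace of $Z$ is spanned by some of the $w_a$. The first $kl$ coordinates of any $kl$ of them form a nonsingular Vandermonde matrix, so $Z$ is good.

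It follows that $N-BC$ is good for generic real $(B,C)$. Since $k$ is even, $(\ast)$ then gives a real invariant chain of dimensions $kl$, and goodness makes it complementary to $(\mathcal M_l)$. Lemma 3 applies with $\Lambda=N$, $\Lambda_l=0$ and $z=1/t$. Its factors are $I+tC_lB_l$. □

Next, we replace a rational function by a polynomial of this form without changing its values at the $t_j$.

**Lemma 6.** *Let $k\le d$ be even. Let $G(t)=tC(tI-\Lambda)^{-1}B$ be $d\times d$, where $\Lambda\in\mathbb R^{n\times n}$ has no $t_j$ as an eigenvalue. Suppose that $H\in\mathbb R^{k\times n}$ and integers $\nu,p\ge1$ satisfy:*

- *(H1) The rows of $H,H\Lambda,\dots,H\Lambda^{\nu-1}$ span $\mathbb R^n$.*
- *(H2) $H\Lambda^iB=0$ for $0\le i\le p-2$.*

*If $L\ge T+\nu-p$, then $(I+G(t_j))_j$ is a limit of products of $L$ layers of rank $k$.*

*Proof.* Put $\omega(t)=\prod_j(t-t_j)$. By (H1), there are $Z_i\in\mathbb R^{d\times k}$ with

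$$\sum_{i<\nu}Z_iH\Lambda^i=C\,\omega(\Lambda)^{-1}.$$

Let $Z(t)=\sum_{i<\nu}t^iZ_i$, and define

$$\begin{aligned}\widehat G(t)&=G(t)-t\,\omega(t)Z(t)H(tI-\Lambda)^{-1}B\\&=t\sum_{i<\nu}Z_iH\big[\Lambda^i\omega(\Lambda)-t^i\omega(t)I\big](tI-\Lambda)^{-1}B.\end{aligned}$$

The first line gives $\widehat G(t_j)=G(t_j)$. Each bracket in the second line is divisible by $tI-\Lambda$, so $\widehat G$ is a polynomial with $\widehat G(0)=0$.

Now expand the first line at infinity. The polynomial $-t\omega(t)Z(t)$ has degree at most $T+\nu\le L+p$. Together with (H2), this lets us write

$$-t\omega(t)Z(t)=t^{L+p}\sum_{a\ge0}t^{-a}\Phi_a,\qquad H(tI-\Lambda)^{-1}B=t^{-p}\sum_{b\ge0}t^{-b}\Psi_b.$$

Since $G$ is bounded at infinity, it contributes no positive powers of $t$. Thus $I+\widehat G$ has the form (5), and Lemma 5 applies. □

Condition (H2) saves $p-1$ layers. The next lemma shows that it is compatible with the smallest possible $\nu$.

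**Lemma 7.** *Let $k\le d$ and $n=sd\le k\nu$. For generic $(\Lambda,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times d}$, some $H$ satisfies (H1) and (H2) with $p=s$.*

*Proof.* Write $\mathcal C(\Lambda,B)=[B\ \ \Lambda B\ \cdots\ \Lambda^{s-1}B]$. It suffices to find one triple $(\Lambda_0,B_0,H_0)$ that satisfies both conditions and has $\mathcal C_0=\mathcal C(\Lambda_0,B_0)$ invertible. Indeed, $H=H_0\mathcal C_0\,\mathcal C(\Lambda,B)^{-1}$ then satisfies (H2) wherever it is defined. It is rational in $(\Lambda,B)$ and satisfies (H1) at one point, hence generically.

Since $ks\le n\le k\nu$, we can choose integer *cuts* $0=\gamma_0<\dots<\gamma_k=n$ whose consecutive gaps lie between $s$ and $\nu$. Let $\delta_0,\dots,\delta_{n-1}$ be the standard basis, and put $\delta_n=0$. Define $\Lambda_0\delta_x=\delta_{x+1}$. Let $H_0$ have rows $\delta_{\gamma_i-1}^\top$ for $1\le i\le k$. The gaps are at most $\nu$, so (H1) holds.

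For $0\le a<d$, at most one cut lies strictly between $as$ and $(a+1)s$. Define column $a$ of $B_0$ by

$$b_a=\begin{cases}\delta_{\gamma_i-s}+\delta_{\gamma_i}&\text{if }as<\gamma_i<(a+1)s,\\ \delta_{as}&\text{if there is no such cut.}\end{cases}$$

The gaps are at least $s$. Hence, for $0\le m\le s-2$, the vector $\Lambda_0^mb_a$ vanishes at every index $\gamma_i-1$. This is (H2).

It remains to check $\mathcal C_0$. In the second case of the definition, $b_a$ contributes the columns $\delta_x$ with $as\le x<(a+1)s$. In the first case, it contributes $\delta_{y-s}+\delta_y$ with $\gamma_i\le y<\gamma_i+s$. Exactly one index of each such pair lies in $[as,(a+1)s)$, and every index of that interval occurs once. After a column permutation, $\mathcal C_0$ is therefore $I+S$, where $S\delta_x\in\{0,\delta_{x-s},\delta_{x+s}\}$.

If these steps contained a cycle, its largest index $y$ would have $y-s$ as both predecessor and successor. The column $\delta_{y-s}+\delta_y$ would then occur twice. This is impossible because the intervals $[\gamma_i,\gamma_i+s)$ are disjoint. Hence $S$ is nilpotent and $\mathcal C_0$ is invertible. □

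**Proof of Theorem 2. (The Multi-Domain Expressive Power of Terra)**

*First bound.* Let $\nu=L-T+1$. Keep the $k\nu$ largest singular components among all the $E_j$. This gives matrices $E_j'$ with $\|E_j-E_j'\|_2\le\sigma^*_{k\nu+1}$. Take rank factorizations $W^{-1}E_j'=C_jB_j$, and set

$$G_\varepsilon(t)=\sum_j\frac{\varepsilon t}{t_j(t-t_j+\varepsilon)}\,C_jB_j.$$

Then $G_\varepsilon(t_j)\to W^{-1}E_j'$ as $\varepsilon\to0$. For small $\varepsilon>0$, this function has the form in Lemma 6, with $\Lambda$ diagonal and of size at most $k\nu$.

Perturb the diagonal entries to be distinct. Let $h=(1,\dots,1)$, and let $H$ have rows $h\Lambda^{i\nu}$ for $0\le i<k$. The Vandermonde determinant gives (H1), and (H2) is empty for $p=1$. Lemmas 6 and 2(i) yield $\operatorname{err}_k\le T\sigma^*_{k\nu+1}$.

*Second bound and exact fitting.* By Lemma 2(iii), it suffices to prove universality in every width $d\le r$.

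If $d<k$, every affine $d\times d$ function is a layer. As $c\to\infty$, the value of

$$c\prod_{i=1}^T\big((t-t_i)I+Y_i/c\big)$$

at $t_j$ tends to $Y_j\prod_{i\ne j}(t_j-t_i)$. The $Y_j$ are arbitrary, so $T\le L$ layers are universal.

Now let $k\le d\le r$. Put $s=\lceil T/2\rceil$ and $\nu=L-\lfloor T/2\rfloor$, so that $sd\le k\nu$ and $L=T+\nu-s$. If $T$ is odd, introduce one further nonzero node $t_{2s}$, used only in the following interpolation. Given $X_1,\dots,X_{2s}\in\mathbb R^{d\times d}$, we seek a matrix polynomial $A$ of degree less than $s$ and a monic matrix polynomial $Q$ of degree $s$ such that

$$t_jA(t_j)=X_jQ(t_j)\qquad(1\le j\le2s).$$

This is a square linear system in the unknown coefficients.

Consider first the data $X_j=t_j^{1-s}I$. A solution of the homogeneous system has $\deg Q<s$, and $t^sA-Q$ vanishes at $2s$ nodes while having degree less than $2s$. Thus $Q=t^sA$, which forces $A=Q=0$. The system is therefore nonsingular, with solution $A=I$ and $Q=t^sI$. It follows that, for generic data, the system has a unique solution and every $Q(t_j)$ is invertible.

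The block companion realization gives $A(t)Q(t)^{-1}=C(tI-\Lambda)^{-1}B$, where $\Lambda$ has size $sd$ and $\det(tI-\Lambda)=\det Q(t)$. Hence $X_j=t_jC(t_jI-\Lambda)^{-1}B$. After an arbitrarily small perturbation of $(\Lambda,B)$, Lemma 7 supplies $H$. Lemma 6, with $p=s$ and the original $T$ nodes, approximates $(I+X_j)_{j\le T}$. This proves universality. □

### A.3 Lower Bounds

**Proof of Theorem 3. (Lower Bounds on Rank and Depth)** Let $F_{>l}$ and $F_{<l}$ be the products of the factors in (1) with indices above and below $l$. Telescoping gives

$$F(a)-F(b)=(a-b)\sum_{l=1}^LF_{>l}(a)\,U_lM_lV_l\,F_{<l}(b). \tag{6}$$

*Part 1.* Set $a=t_1$ and $b=t$. The $l$-th term of (6), including the factor $t_1-t$, has degree at most $l$ in $t$. Its columns lie in the column space of the fixed matrix $F_{>l}(t_1)U_l$.

The divided difference $f\mapsto\sum_jc_jf(t_j)$ annihilates polynomials of degree at most $T-2$. Only the terms with $l\ge T-1$ survive, so $\sum_jc_jF(t_j)$ has rank at most $m$. Since $\sum_jc_j=0$, the Eckart–Young theorem gives

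$$\sigma_{m+1}\Big(\sum_jc_jE_j\Big)\le\Big\|\sum_jc_j\big(\overline W_j-F(t_j)\big)\Big\|_2\le\max_j|c_j|\sum_j\|\overline W_j-F(t_j)\|_2.$$

Under the independence assumptions, $\sum_jc_jE_j$ has rank $\sum_jR_j$.

*Part 2.* Put $s=\lfloor T/2\rfloor$, and consider the block Loewner matrix

$$\mathbb L(E)=\left[\frac{E_i-E_{s+j}}{t_i-t_{s+j}}\right]_{i,j=1}^s.$$

If $E_j=F(t_j)-W$, then (6) factors $\mathbb L(E)$ through $\mathbb R^{kL}$. Rank bounds persist in limits, so zero error implies $\operatorname{rank}\mathbb L(E)\le kL$.

If $E_j=UX_jV$ with $U,V$ of full rank $\rho$, then $\mathbb L(E)$ and $\mathbb L(X)$ have the same rank. Choose $X_j=I$ for $j\le s$ and $X_j=0$ otherwise. Then $\mathbb L(X)$ is the Kronecker product of a Cauchy matrix with $I_\rho$, so it is nonsingular. Its rank is therefore $s\rho$ generically.

*Part 3.* With arbitrary middle matrices, we may take $U_l$ and $V_l$ of full rank and normalize each to contain a $k\times k$ identity submatrix. There are finitely many choices of positions for these submatrices. Each layer then has $2k(D-k)+Tk^2$ free parameters. The attainable tuples form a semialgebraic set of dimension at most $L(2kD+(T-2)k^2)$. If this is less than $TD^2$, its closure is null. □

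## B Limitation and Failure Cases

The results concern linear networks and give no control of adapter norms or training. Theorem 2 assumes even rank; an odd rank $k\ge3$ inherits the bound for $k-1$. For odd $T$, the leading constants in our upper and lower bounds differ. For two domains and odd $k$, the bound of [15] can still be the smaller one on some targets.

Two examples show that the qualifications in Theorem 1 are needed. In both, $T=2$, $W_l=I$, $D=kL$, $L\ge2$ and $E_1=I$. Write $\mathcal U_l$ for the column space of $U_l$. Every adapter satisfies

$$(F(t_j)-I)\ker V_1\subseteq\mathcal U_2+\dots+\mathcal U_L. \tag{7}$$

**Odd rank can lose one dimension.** Let $k$ be odd and $L$ even, and let $E_2$ have no real eigenvalue. By (7), every adapter admits two subspaces of dimension $D-k$ such that both corrections map the first into the second. By compactness of the Grassmannian, this property persists in limits.

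If the error were zero, $E_1=I$ would force the two limiting subspaces to coincide. Then $E_2$ would have a real invariant subspace of odd dimension $k(L-1)$, and hence a real eigenvalue. Therefore $\operatorname{err}_k>0=e_{kL}$.

**The infimum need not be attained.** Let $k$ be even and $E_2=I+J$, where $J$ is a single nilpotent Jordan block. Theorem 1 gives zero error. Suppose there were an exact fit. By (4) and $E_1=I$, both stacked projection matrices are invertible. Then (7) shows that $\ker V_1=\mathcal U_2\oplus\dots\oplus\mathcal U_L$ and that this subspace is $J$-invariant.

Both targets are invertible, so all the layers are invertible at both times. For $x$ in the $k$-dimensional space $\bigcap_{l\ge2}\ker V_l$, we therefore have $F(t_j)^{-1}x-x\in\mathcal U_1$. Taking $j=1$ identifies that space with $\mathcal U_1$. Taking $j=2$ shows that $\mathcal U_1$ is invariant under $(2I+J)^{-1}$, and hence under $J$. Thus $J$ has two nonzero complementary invariant subspaces, which is impossible for a single Jordan block.
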